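\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The price of feedback in empirical Bayesian drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process priors on a drift function are commonly tuned by maximising the marginal likelihood. The places where the drift is sampled, however, depend on the noise. We determine what this feedback can cost, for Mat\'ern priors and arbitrary Brownian semimartingales.

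For priors of smoothness above one, the answer is decided by the dimension $d$ of the state and the dimension $p$ of the noise. If $d\le p$, the empirical posterior satisfies an oracle inequality in the random Hellinger metric, up to logarithmic factors. This gives adaptive rates for diffusions of any dimension, ergodic or not, and under any known control. If $d>p$, a polynomial factor is lost and the procedure can be inconsistent. We find the exponent of this factor exactly when the scaling is estimated.
\end{abstract}

\subsubsection*{Summary}

We observe a $d$-dimensional state $X$ and a $p$-dimensional process $dY_t=\theta_0(X_t)dt+dW_t$ up to time $T$. The state may depend on the past in any way. The prior is a Mat\'ern process whose smoothness $\alpha\in[\alpha_1,\alpha_2]$ and scaling $s\le T^\kappa$ are chosen by marginal maximum likelihood. Let $\alpha_1>1$ and
\[
D=\max(d-p,0),\qquad \omega(\alpha)=\frac{(1+2\kappa)D}{2\alpha+D}.
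\]
On the torus, the posterior risk exceeds the prior mass benchmark of the best hyper-parameter for the realised path by at most a factor $T^{\omega(\alpha_1)}(\log T)^{3p+5}$. On $\RR^d$ the same holds after adding to the benchmark the number $N$ of unit cubes visited. For diffusions $D=0$, and a $\beta$-H\"older drift is recovered at rate $(N/T)^{\beta/(2\beta+d)}$, up to logarithms. For $D>0$ we construct a feedback rule that forces a loss of $T^{\omega(\alpha_2)-\eps}$, for every $\eps>0$, although the true drift is zero. The number $D$ is the dimension of the level sets of the prior, and both proofs go through these sets.

\section{Introduction}

Gaussian priors are conjugate for the drift of a continuously observed diffusion, which makes them convenient in practice \cite{PPRS}. Their contraction rates are known for periodic scalar diffusions \cite{PSZ,WZ} and for diffusions on the torus \cite{NR,GR}. The rates are optimal only for well-chosen hyper-parameters. The usual choice is the marginal maximum likelihood estimator (MMLE), which is studied for white noise in \cite{SVZ} and under general testing conditions in \cite{DRRS,RS}.

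Van Waaij \cite{vW} brought this theory to the periodic scalar diffusion, and showed that estimating smoothness and scaling together gives the minimax $L^2$-rate over all Sobolev classes. He points out that the general theorems are not directly available, because the natural metric of the model, the Hellinger metric of \cite{MVZ}, is random. His proof uses an event on which that metric is equivalent to the $L^2$-metric. No such event need exist for a diffusion on $\RR^d$, for a system that is steered on the basis of current estimates, or for a sequential experiment. This leaves the question whether empirical Bayes works in the random metric itself, with no assumption on the dynamics.

We answer this question for the model
\begin{equation}\label{eq:model}
dY_t=b_t\,dt+dW_t\quad\text{in }\RR^p,
\end{equation}
where $b_t$ is modelled as $\theta(X_t)$ for an observed, adapted, $d$-dimensional process $X$. A diffusion $dX_t=(\theta_0(X_t)+c_t)dt+dW_t$ with a known control $c$ has $p=d$ and $dY_t=dX_t-c_tdt$. Sequential regression with a scalar response has $p=1$. For smoothness above one, the answer is yes if $d\le p$ and no if $d>p$.

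The reason is as follows. The marginal likelihood judges a prior by how well its running posterior mean predicts the drift at the current state. A far too diffuse prior is normally rejected, because its posterior mean is noisy. If the state keeps to the set where this noisy mean happens to equal the truth, the prior predicts perfectly and is never rejected. That set is cut out by $p$ equations in $d$ unknowns. For $d>p$ it is a surface, along which the prior can overfit freely. For $d\le p$ it should consist of few points, which leave no room for overfitting. The main work is to prove a version of the last statement that holds at all scales and outside an exponentially small prior probability (Theorem~\ref{thm:level}). No tests are used.

The closest earlier results are those of \cite{vW} and \cite{RS}, whose benchmark we adopt in a pathwise form. The general theorems of \cite{MVZ} concern priors that do not depend on the data. On the frequentist side, pointwise adaptation with random rates is obtained in \cite{Spok}, and the role of ergodicity in adaptive drift estimation is discussed in \cite[Section 4.3]{Dal}. In Bayesian optimisation, estimated hyper-parameters are known to cause failures through too little exploration \cite{Bull}, and \cite{Wang} bounds the sequential prediction error of the maximum likelihood estimator under adaptive sampling. The failure found here is different: it occurs at the points that were sampled, while sequential prediction by the offending prior is essentially perfect. Tempering or penalising the likelihood gives oracle inequalities in great generality \cite{Zhang,BPY,Nembe}, but changes the procedure; see Section~\ref{sec:disc}. We know of no earlier result that identifies the role of $d-p$.

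Several of our tools are borrowed. Lemma~\ref{lem:lik} combines the method of mixtures \cite{PKL,APS} with Barron's argument on sets of small prior mass \cite{BSW}. The adaptive partitions of Section~\ref{sec:gamma} go back to Birman and Solomyak \cite{BS}. Counting near-solutions of smooth equations through polynomial approximation is an idea of Yomdin \cite{Yom}. Tails and moments of the number of zeros of Gaussian fields are studied in \cite{BDFZ,AL}, under more smoothness than we have. That feedback can keep an estimation error invisible is familiar from adaptive control \cite{LR} and from Kyle's trading model \cite{Kyle}. Our sampling rule is a greedy relative of the contour-following rules of active learning \cite{Bryan}.

\section{The empirical posterior and its risk}

The state space is the torus $\TT^d$ or $\RR^d$. Fix $0<\alpha_1\le\alpha_2$ and $\kappa,\kappa'\ge0$, and let $T\ge3$. In \eqref{eq:model}, $W$ is a Brownian motion relative to some filtration, $X$ and $b$ are progressively measurable, and $\int_0^T|b_t|^2dt<\infty$ almost surely. We observe $(X,Y)$ up to a stopping time $0<\tau\le T$. On $\RR^d$ we require $|X_t|\le T^{\kappa'}$ for $t\le\tau$. Nothing else is assumed. In particular $b_t$ need not be a function of $X_t$.

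Let $\mu=\int_0^\tau\delta_{X_t}dt$ be the occupation measure and $\|\cdot\|_\mu$ the norm of $L^2(\mu;\RR^p)$. Let $U$ be the union of the unit cubes $k+[0,1)^d$, $k\in\ZZ^d$, that $\mu$ charges, and let $N$ be their number. On the torus $N=1$. The loss is the squared random Hellinger distance
\[
h^2(\theta)=\int_0^\tau|\theta(X_t)-b_t|^2dt.
\]

For $\lambda=(\alpha,s)$ in $\Lambda_T=[\alpha_1,\alpha_2]\times(0,T^\kappa]$, the prior $\Pi_\lambda$ makes the $p$ coordinates of $\theta$ independent centred Gaussian processes with covariance
\[
k_\lambda(x,x')=s^2\int(1+|\xi|^2)^{-\alpha-d/2}e^{2\pi i\xi\cdot(x-x')}d\xi.
\]
On the torus $d\xi$ is counting measure on $\ZZ^d$, which for $d=1$ gives an untruncated analogue of the prior of \cite{vW}. The reproducing kernel Hilbert space $\HH_\lambda$ has squared norm $|g|_\lambda^2=s^{-2}\int(1+|\xi|^2)^{\alpha+d/2}|\hat g(\xi)|^2d\xi$. Define $G_\lambda$ on $\HH_\lambda$ by $\langle G_\lambda g,g\rangle_\lambda=\|g\|_\mu^2$. Its non-zero eigenvalues are those of the prior covariance operator on $L^2(\mu;\RR^p)$. Put
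\[
\gamma_\lambda=\log\det(I+G_\lambda).
\]

The likelihood is $\cL(\theta)=\exp\bigl(\int_0^\tau\theta(X_t)\cdot dY_t-\frac12\|\theta\|_\mu^2\bigr)$. By Gaussian integration, the marginal likelihood $m_\lambda=\int\cL\,d\Pi_\lambda$ satisfies
\begin{equation}\label{eq:gauss}
2\log m_\lambda=-\gamma_\lambda+\max_{g\in\HH_\lambda}\bigl(2\log\cL(g)-|g|_\lambda^2\bigr).
\end{equation}
The posterior is Gaussian. Its mean $\hat\theta_\lambda$ is the maximiser in \eqref{eq:gauss}, and its covariance relative to $\HH_\lambda$ is $(I+G_\lambda)^{-1}$. Point evaluations are uniformly bounded on the largest space $\HH_{(\alpha_1,1)}$, so $g\mapsto\int_0^\tau g(X_t)\cdot dY_t$ has a version that is a bounded linear functional on it. These formulas therefore define $m_\lambda$ and the posterior for all $\lambda$ at once.

Let $\Lambda\subseteq\Lambda_T$ be non-empty. As in \cite{vW}, an MMLE is any $\hat\lambda=(\hat\alpha,\hat s)\in\Lambda$ with $m_{\hat\lambda}\ge\frac12\sup_{\lambda\in\Lambda}m_\lambda$. We compare the posterior risk
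\begin{equation}\label{eq:risk}
\cR_\lambda=\int h^2(\theta)\,d\Pi_\lambda(\theta\mid X,Y)=h^2(\hat\theta_\lambda)+\tr G_\lambda(I+G_\lambda)^{-1}\le h^2(\hat\theta_\lambda)+\gamma_\lambda
\end{equation}
at $\lambda=\hat\lambda$ with the smallest value of the benchmark
\[
\varphi_\lambda=-2\log\int e^{-h^2(\theta)/2}d\Pi_\lambda(\theta)=\gamma_\lambda+\min_{g\in\HH_\lambda}\bigl(h^2(g)+|g|_\lambda^2\bigr).
\]
This is the benchmark of \cite{RS,vW}, computed in the random metric. Indeed, if $\Pi_\lambda(h^2\le T\eps_\lambda^2)=e^{-T\eps_\lambda^2}$, then $T\eps_\lambda^2-2\log2\le\varphi_\lambda\le3T\eps_\lambda^2$.

Fix $a\in(0,1]$ with $a<\alpha_1$, and put
\[
D=\max(d-ap,0),\qquad\omega(\alpha)=\frac{(1+2\kappa)D}{2\alpha+D}.
\]
If $\alpha_1>1$ we take $a=1$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,p,a,\alpha_1,\alpha_2,\kappa,\kappa'$, and may change from line to line.

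\begin{theorem}\label{thm:upper}
For every $u\ge0$, with probability at least $1-e^{-u}$, every MMLE satisfies
\[
\cR_{\hat\lambda}\le C\,T^{\omega(\alpha_1)}(\log T)^{3p+5}\Bigl(\inf_{\lambda\in\Lambda}\varphi_\lambda+N+u\Bigr).
\]
In particular, if $d\le p$ and $\alpha_1>d/p$, the choice $a=d/p$ gives $\omega=0$, and only the logarithmic factor remains.
\end{theorem}

The constant does not depend on $b$ or on the dynamics of $X$. By Markov's inequality, a bound on $\cR_{\hat\lambda}$ is also a rate of posterior contraction. For smooth drifts the bound takes the following form.

\begin{corollary}\label{cor:rate}
Let $d\le p$, $\alpha_1>d/p$, $\kappa\ge\alpha_2/d$ and $\Lambda=\Lambda_T$. Let $b_t=\theta_0(X_t)$, where $\theta_0$ is locally $\beta$-H\"older and $0<\beta<\alpha_2+d/2$. Let $H$ be the $C^\beta$-norm of $\theta_0$ on the set of points within distance one of $U$. Then, outside an event of probability $e^{-u}$ and whenever $N\le T$,
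\[
\frac{\cR_{\hat\lambda}}T\le C_\beta(\log T)^{3p+6}\Bigl((1+H^2)\Bigl(\frac NT\Bigr)^{\frac{2\beta}{2\beta+d}}+\frac uT\Bigr).
\]
\end{corollary}

This applies to all the controlled diffusions of the introduction as soon as $\alpha_1>1$. On the torus the rate is the usual $T^{-\beta/(2\beta+d)}$, up to logarithms, with constants that do not involve a mixing time or an invariant density. For a scalar diffusion whose range grows like $\sqrt T$, with $H$ bounded, it is $T^{-\beta/(4\beta+2)}$. The procedure is told neither $\beta$ nor the type of recurrence.

The next theorem shows that the condition $d\le p$ is necessary.

\begin{theorem}\label{thm:lower}
Let the state space be $\TT^d$, and let $d>p$, $\alpha_1>1$, $\tau=T$ and $b=0$. Fix $\alpha_*\in[\alpha_1,\alpha_2]$. There are a constant $c_*>0$ and, for each large $T$, a piecewise constant process $X$, adapted to $Y$, with the following property. Let $0<\eps<1/4$ and
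\[
(\alpha_*,T^\kappa)\in\Lambda\subseteq[\alpha_1,\alpha_2]\times[T^{\eps-1/2},T^\kappa].
\]
Then, for all large $T$ and with probability at least $c_*$, every MMLE satisfies
\[
\hat s>T^{\kappa-\eps}\qquad\text{and}\qquad\cR_{\hat\lambda}\ge h^2(\hat\theta_{\hat\lambda})\ge T^{\omega(\alpha_2)-3\eps}.
\]
\end{theorem}

For $b=0$ we have $\varphi_\lambda=\gamma_\lambda\le\tr G_\lambda\le Cs^2T$, which is $CT^{2\eps}$ at the smallest scaling allowed. So for $\alpha_1=\alpha_2>1$ the exponent in Theorem~\ref{thm:upper} is exact, for all $d$, $p$ and $\kappa$. The loss is polynomial even for bounded scalings ($\kappa=0$). If $\kappa>\alpha_2/(d-p)$, then $T^{-1}h^2(\hat\theta_{\hat\lambda})\to\infty$ with probability bounded away from zero, so the posterior mean is inconsistent. For fixed $\alpha>1$ and the interval $T^{-1/(4+4\alpha)}\le s\le T^\alpha$ of \cite{vW}, there is no polynomial rate when $d=p+1$, and there is inconsistency when $d\ge p+2$.

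\section{The proof of Theorem \ref{thm:upper}}\label{sec:proof}

We derive the theorem from three statements, which are proved in Sections~\ref{sec:lik}--\ref{sec:level}.

Put $M(\theta)=\int_0^\tau(\theta(X_t)-b_t)\cdot dW_t$ and $\bar\cL(\theta)=e^{M(\theta)-h^2(\theta)/2}$. The ratio $\cL/\bar\cL$ does not depend on $\theta$, so maximising $m_\lambda$ is the same as minimising
\begin{equation}\label{eq:ell}
\ell_\lambda=-2\log\int\bar\cL\,d\Pi_\lambda=\gamma_\lambda+\min_{g\in\HH_\lambda}\bigl(h^2(g)+|g|_\lambda^2-2M(g)\bigr).
\end{equation}
For non-negative trace class operators $A$ and $A'$,
\begin{equation}\label{eq:det}
\log\det(I+A)\le\log\det(I+A+A')\le\log\det(I+A)+\tr A'.
\end{equation}
Divide both sides of the rectangle $\Lambda_T$ into $\lceil T^{2\kappa+1}\rceil$ equal parts. Let $\lambda^+$ be obtained from $\lambda$ by rounding $\alpha$ down and $s$ up to this grid. The set $\Lambda^+$ of all $\lambda^+$ has at most $T^C$ elements. We have $|\cdot|_{\lambda^+}\le|\cdot|_\lambda$, and $k_{\lambda^+}-k_\lambda$ is a covariance function bounded by $C/T$. Hence, by \eqref{eq:ell} and \eqref{eq:det},
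\begin{equation}\label{eq:grid}
\gamma_\lambda\le\gamma_{\lambda^+}\le\gamma_\lambda+C,\qquad\ell_{\lambda^+}\le\ell_\lambda+C.
\end{equation}

The first statement contains all that we use about the noise.

\begin{lemma}\label{lem:lik}
For $\lambda\in\Lambda^+$, let $\Psi_\lambda\ge0$ be a non-random measurable function with $\int e^{\Psi_\lambda}d\Pi_\lambda\le2$. Put $u_T=u+C\log T$. There is an event $F$ of probability at least $1-e^{-u}$ on which, for all $\lambda\in\Lambda_T$,
\begin{gather}
2vM(g)\le v^2\bigl(h^2(g)+|g|_\lambda^2\bigr)+\gamma_\lambda+2u_T\qquad\bigl(g\in\HH_\lambda,\ v\in\{-1,\tfrac12,1\}\bigr),\label{eq:self}\\
-2u_T\le\ell_\lambda\le2\varphi_\lambda+2u_T,\qquad\cR_\lambda\le2\ell_\lambda+3\gamma_\lambda+8u_T,\label{eq:basic}
\end{gather}
and on which $\int\Psi_\lambda\,d\Pi_\lambda(\cdot\mid X,Y)\le u_T+\ell_\lambda/2$ for all $\lambda\in\Lambda^+$.
\end{lemma}

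By \eqref{eq:basic} it remains to bound $\gamma_{\hat\lambda}$. A dyadic cube of level $j\ge0$ is a set $Q=2^{-j}(k+[0,1)^d)$. We write $j(Q)$ for its level and $A_Q(x)=2^{-j}(k+x)$. For given $\lambda$, put
\[
\eta_j=s2^{-j\alpha},\qquad\eta_Q=\eta_{j(Q)},\qquad J=\Bigl\lceil\frac{1+2\kappa}{2\alpha_1}\log_2T\Bigr\rceil+2.
\]
Thus $J\asymp\log T$ and $T\eta_J^2\le1$. Let $B$ be a sufficiently large constant. For an $\RR^p$-valued function $f$ whose domain is a finite union of unit cubes, let $\cT_\lambda(f)$ be the set of dyadic cubes $Q$ in that domain with
\[
j(Q)\le J\quad\text{and}\quad\inf_Q|f|\le B\eta_Q.
\]
It contains the ancestors of each of its members. We measure the near-zero set of $f$ by
\[
\cN_\lambda(f)=\sum_{Q\in\cT_\lambda(f)}2^{-j(Q)D}.
\]

Fix an integer $r>\alpha_2+d/2$. Let $\cG_n$ be the set of functions $g$ of the following kind. The domain of $g$ is a union of unit cubes, which on $\RR^d$ must meet $\{|x|\le T^{\kappa'}\}$. It is partitioned into at most $n$ dyadic cubes $Q$ of level at most $J$. Each $g\circ A_Q$ is a polynomial map of degree less than $r$, with coefficients in $T^{-1}\ZZ$ that are bounded by $CT^{2\kappa+1}$. Then $\#\cG_n\le e^{CnJ}$.

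The second statement is deterministic. Part (a) says that $\gamma_\lambda$ can be large only if $f$ has many near-zeros or is large in $L^2(\mu)$.

\begin{lemma}\label{lem:dual}
Let $\lambda\in\Lambda_T$.
\begin{enumerate}[(a)]
\item For every measurable $f:U\to\RR^p$,
\[
\gamma_\lambda\le CJT^{\omega(\alpha_1)}\bigl(N+\cN_\lambda(f)\bigr)+\tfrac1{12}\|f\|_\mu^2.
\]
\item If $\varphi_\lambda\le T^{2\kappa+1}$, there are $n\le C(N+J\varphi_\lambda)$ and $g\in\cG_n$ with domain $U$ such that $h^2(g)\le CJ(1+\varphi_\lambda)$.
\end{enumerate}
\end{lemma}

The third statement concerns the prior alone.

\begin{theorem}\label{thm:level}
There is a constant $C_*$ such that for all $\lambda\in\Lambda_T$, $g\in\cG_n$ and $m\ge1$,
\[
\Pi_\lambda\bigl(\cN_\lambda(\theta-g)>C_*J^{3p+2}(n+m)\bigr)\le CJe^{-m}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a large constant $C'$ define
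\[
\Psi_\lambda(\theta)=\sup_{n\ge1}\max_{g\in\cG_n}\Bigl(\frac{\cN_\lambda(\theta-g)}{2C_*J^{3p+2}}-C'nJ\Bigr)_+.
\]
Theorem~\ref{thm:level} with $m=C'nJ+2z$ and a union bound give $\Pi_\lambda(\Psi_\lambda>z)\le e^{-2z}$ for $z\ge0$. So $\int e^{\Psi_\lambda}d\Pi_\lambda\le2$, and we may work on the event $F$ of Lemma~\ref{lem:lik}.

Put $\Xi=\inf_\Lambda\varphi_\lambda+N+u\ge1$, choose $\lambda^\circ\in\Lambda$ with $\varphi_{\lambda^\circ}\le\Xi$, and let $\lambda=\hat\lambda^+$. Since $\ell_{\hat\lambda}\le\ell_{\lambda^\circ}+2\log2$, it follows from \eqref{eq:grid} and \eqref{eq:basic} that
\begin{equation}\label{eq:reduce}
\ell_\lambda\le CJ\Xi,\qquad\max(\cR_{\hat\lambda},\cR_\lambda)\le3\gamma_\lambda+CJ\Xi.
\end{equation}
If $\varphi_{\lambda^\circ}>T^{2\kappa+1}$, then $\gamma_\lambda\le\tr G_\lambda\le CT^{2\kappa+1}\le C\Xi$ and we are done. Otherwise Lemma~\ref{lem:dual}(b), applied to $\lambda^\circ$, gives $g\in\cG_n$ with domain $U$, $n\le CJ\Xi$ and $h^2(g)\le CJ\Xi$. Apply Lemma~\ref{lem:dual}(a) to $f=\theta-g$, and use $\|\theta-g\|_\mu^2\le2h^2(\theta)+2h^2(g)$. For every continuous $\theta$ we get
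\[
\gamma_\lambda\le CJ^{3p+3}T^{\omega(\alpha_1)}\bigl(J^2\Xi+\Psi_\lambda(\theta)\bigr)+\tfrac16h^2(\theta).
\]
Integrate this against $\Pi_\lambda(\cdot\mid X,Y)$. By Lemma~\ref{lem:lik} and \eqref{eq:reduce}, the integral of $\Psi_\lambda$ is at most $CJ\Xi$, and that of $h^2/6$ is at most $\gamma_\lambda/2+CJ\Xi$. Hence $\gamma_\lambda\le CJ^{3p+5}T^{\omega(\alpha_1)}\Xi$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\section{The behaviour of the marginal likelihood}\label{sec:lik}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
For fixed $\theta$ and $v$, the variable $\exp(vM(\theta)-v^2h^2(\theta)/2)$ is the value at $\tau$ of a non-negative local martingale started at one. Its expectation is thus at most one, and by Fubini's theorem the same holds for
\begin{multline*}
\int e^{vM(\theta)-v^2h^2(\theta)/2}\,d\Pi_{(\alpha,s/|v|)}(\theta)\\
=\exp\Bigl(-\frac{\gamma_\lambda}2+\max_{g\in\HH_\lambda}\Bigl[vM(g)-\frac{v^2}2\bigl(h^2(g)+|g|_\lambda^2\bigr)\Bigr]\Bigr).
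\end{multline*}
Likewise $\E\int e^{\Psi_\lambda}\bar\cL\,d\Pi_\lambda\le2$. By Markov's inequality, with probability at least $1-e^{-u}$ all these variables are at most $e^{u_T}$, for $\lambda\in\Lambda^+$ and the three values of $v$. This gives \eqref{eq:self} on $\Lambda^+$. By \eqref{eq:grid} it extends to $\Lambda_T$, after increasing the constant in $u_T$. It also gives $\int e^{\Psi_\lambda}d\Pi_\lambda(\cdot\mid X,Y)\le e^{u_T+\ell_\lambda/2}$, and the last assertion follows by Jensen's inequality.

Inserting \eqref{eq:self} with $v=1$ and $v=-1$ in \eqref{eq:ell} gives the two bounds on $\ell_\lambda$. The minimum in \eqref{eq:ell} is attained at $\hat\theta_\lambda$, so $v=1/2$ gives
\[
\ell_\lambda\ge\tfrac12\bigl(h^2(\hat\theta_\lambda)+|\hat\theta_\lambda|_\lambda^2\bigr)-\gamma_\lambda-4u_T.
\]
Together with \eqref{eq:risk} this is the bound on $\cR_\lambda$.
\end{proof}

\section{Upper and lower bounds for $\gamma_\lambda$}\label{sec:gamma}

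Let $E_Q$ be the orthogonal projection in $L^2(Q,dx)$ on the polynomial maps of degree less than $r$. Define the seminorm
\[
[f]_Q=\|(f-E_Qf)\circ A_Q\|_{C^a},
\]
where the $C^a$-norm is the supremum norm plus the $a$-H\"older constant on the unit cube. Fix a smooth $\chi:\RR^d\to[0,1]$ that equals one on $[0,1]^d$ and has compact support in $(-1/2,3/2)^d$. For $j(Q)\ge1$ let $\chi_Q=\chi\circ A_Q^{-1}$, periodised in the case of the torus.

\begin{lemma}\label{lem:local}
For $\lambda\in\Lambda_T$, $g\in\HH_\lambda$ and vectors $c_Q\in\RR^p$,
\begin{gather}
\sum_{j(Q)=j}[g]_Q^2\le C\eta_j^2|g|_\lambda^2,\qquad\int[\theta]_Q^2\,d\Pi_\lambda(\theta)\le C\eta_Q^2,\label{eq:local}\\
\Bigl|\sum_{j(Q)=j}\eta_jc_Q\chi_Q\Bigr|_\lambda^2\le C\sum_{j(Q)=j}|c_Q|^2\qquad(j\ge1).\label{eq:bump}
\end{gather}
\end{lemma}

\begin{proof}
Split $g$ into the parts with frequencies $|\xi|\le2^j$ and $|\xi|>2^j$. Let $f_0$ and $f_1$ be these parts composed with $x\mapsto2^{-j}x$, so that the cubes become unit cubes. The Sobolev embedding on each unit cube, combined for $f_0$ with the Bramble--Hilbert lemma, bounds the sum in \eqref{eq:local} by
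\[
C\bigl(\|\nabla^rf_0\|_{L^2}^2+\|f_1\|_{H^{\alpha_1+d/2}}^2\bigr)\le C2^{jd}\int|2^{-j}\xi|^{2\alpha+d}|\hat g(\xi)|^2d\xi\le C\eta_j^2|g|_\lambda^2.
\]

Split $\theta$ in the same way. The stationary field $\nabla^rf_0$ has variance at most $C\eta_j^2$. For a fixed $a'\in(a,\alpha_1)$, the integral of $(1+|\xi|^2)^{a'}$ against the spectral measure of $f_1$ is at most $C\eta_j^2$. Kolmogorov's criterion, applied to the gradient if $a=1$, then bounds the second moment of the $C^a$-norm of $f_1$ on a unit cube by $C\eta_j^2$. This gives the second inequality.

The $\chi_Q$ of one level have bounded overlap. So the squared $H^k$-norm of $\sum c_Q\chi_Q$ is at most $C2^{j(2k-d)}\sum|c_Q|^2$ for $k=0$ and $k=r$. Interpolating to $k=\alpha+d/2$ gives \eqref{eq:bump}.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\lambda\in\Lambda_T$. For every finite partition $\cP$ of $U$ into dyadic cubes and every $j\ge1$,
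\begin{equation}\label{eq:gamma}
c\sum_{j(Q)=j}\min\bigl(1,\eta_j^2\mu(Q)\bigr)\le\gamma_\lambda\le CJ\,\#\cP+C\sum_{Q\in\cP}\eta_Q^2\mu(Q).
\end{equation}
The maximal dyadic cubes $Q\subseteq U$ with $\eta_Q^2\mu(Q)\le1$ form a partition $\cP_\lambda$ of $U$, with levels at most $J$ and $\#\cP_\lambda\le C(N+J\gamma_\lambda)$.
\end{lemma}

\begin{proof}
Let $\theta\sim\Pi_\lambda$, and let $\bar\theta$ equal $E_Q\theta$ on each $Q\in\cP$. Let $A$ and $A'$ be the covariance operators of $\bar\theta$ and $\theta-\bar\theta$ on $L^2(\mu;\RR^p)$. The covariance operator of $\theta$ is at most $2A+2A'$. By \eqref{eq:local}, $\tr A'\le C\sum\eta_Q^2\mu(Q)$. The operator $A$ has rank at most $C\#\cP$ and trace at most $CT^{2\kappa+1}$. The upper bound now follows from \eqref{eq:det}.

Sort the cubes of level $j$ into $2^d$ classes by the parities of their indices. Within a class the $\chi_Q$ have disjoint supports. So $g=\sum\eta_jc_Q\chi_Q$, summed over one class, satisfies $\|g\|_\mu^2\ge\sum|c_Q|^2\eta_j^2\mu(Q)$, while $|g|_\lambda^2\le C\sum|c_Q|^2$. By the min-max principle, $\gamma_\lambda\ge\sum\log(1+\eta_j^2\mu(Q)/C)$ over the class. Summing over the classes gives the lower bound.

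Finally, $\eta_Q^2\mu(Q)>1$ holds for no cube of level $J$, for at most $N$ cubes of level zero, and for at most $C\gamma_\lambda$ cubes of any other level. Each member of $\cP_\lambda$ is a unit cube or a child of one of these.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) Let $j_*$ be the smallest integer with $2^{j_*(2\alpha_1+D)}\ge T^{2\kappa+1}$. Then $j_*\le J$ and $T\eta_{j_*}^2\le2^{j_*D}\le CT^{\omega(\alpha_1)}$. Start from the unit cubes of $U$, and split a cube into its children as long as it lies in $\cT_\lambda(f)$ and has level below $j_*$. The resulting partition has at most $N+2^d2^{j_*D}\cN_\lambda(f)$ members. Each member $Q$ has level $j_*$, or satisfies $|f|>B\eta_Q$ on $Q$. Thus
\[
\sum\eta_Q^2\mu(Q)\le T\eta_{j_*}^2+B^{-2}\|f\|_\mu^2.
\]
The constants in \eqref{eq:gamma} do not depend on $B$, so the claim follows for large $B$.

(b) Let $g^\circ$ be the minimiser in the definition of $\varphi_\lambda$. Then $\|g^\circ\|_\infty\le Cs|g^\circ|_\lambda\le CT^{2\kappa+1}$. On each $Q\in\cP_\lambda$ let $g$ be $E_Qg^\circ$, with the coefficients of $E_Qg^\circ\circ A_Q$ rounded to $T^{-1}\ZZ$. Then $g\in\cG_n$ for $n=\#\cP_\lambda$. Using \eqref{eq:local} on each level,
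\[
\|g-g^\circ\|_\mu^2\le C+2\sum_{Q\in\cP_\lambda}\eta_Q^{-2}[g^\circ]_Q^2\le C+CJ|g^\circ|_\lambda^2.
\]
Since $h^2(g)\le2h^2(g^\circ)+2\|g-g^\circ\|_\mu^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Choose $j\ge0$ with $2^j\le(T/N)^{1/(2\beta+d)}<2^{j+1}$. Take $\alpha=\alpha_2$ and $s=2^{j(\alpha-\beta)}\le T^\kappa$, so that $\eta_j=2^{-j\beta}$. The partition of $U$ into cubes of level $j$ gives $\gamma_\lambda\le CJN2^{jd}+CT2^{-2j\beta}$.

Multiply $\theta_0$ by a smooth cut-off that equals one on $U$ and vanishes at distance one from $U$. Let $g_i$ be the convolution of the product with a smooth, compactly supported kernel of order $r$ and bandwidth $2^{-i}$, and let $g_{-1}=0$. Then $|g_j-\theta_0|\le C_\beta H2^{-j\beta}$ on $U$. The function $g_i-g_{i-1}$ is supported on a set of volume at most $CN$, and its derivatives of order $k\le r$ are bounded by $C_\beta H2^{i(k-\beta)}$. Interpolating and summing over $i\le j$ gives
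\[
|g_j|_\lambda^2\le C_\beta H^2Ns^{-2}2^{j(2\alpha+d-2\beta)}=C_\beta H^2N2^{jd}.
\]
Hence $\varphi_\lambda+N\le C_\beta J(1+H^2)T(N/T)^{2\beta/(2\beta+d)}$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{The proof of Theorem \ref{thm:level}}\label{sec:level}

Fix $\lambda$ and $g\in\cG_n$. We may assume that $m$ is an integer. In this section all cubes are dyadic, lie in the domain of $g$ and have level at most $J$. There are at most $T^C$ of them. Write $f=\theta-g$, $\cT=\cT_\lambda(f)$ and $\cN=\cN_\lambda(f)$.

We extract from $\theta$ one bounded random shift for each cube. A single shift will make the expected number of near-zeros in its cube small. A martingale argument over all shifts then gives concentration.

\paragraph{Step 1: the shifts.}
By \eqref{eq:bump} and the Cauchy--Schwarz inequality over the levels, there is a number $\rho=cJ^{-1/2}\le1$ such that $(c_Q)\mapsto\rho\sum_{j(Q)\ge1}\eta_Qc_Q\chi_Q$ is a contraction from $\ell^2$ into $\HH_\lambda$. Let the $\xi_Q$ be independent standard normal vectors in $\RR^p$. The covariance of $\rho\sum\eta_Q\xi_Q\chi_Q$ is then dominated by that of $\Pi_\lambda$. So we can realise $\theta\sim\Pi_\lambda$ as this sum plus an independent Gaussian process $\theta'$.

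Write $\xi_Q=\lfloor\xi_Q\rfloor+\zeta_Q$ with $\zeta_Q\in[0,1)^p$, and let $\cA$ be the $\sigma$-field generated by $\theta'$ and all $\lfloor\xi_Q\rfloor$. Then
\[
\theta=\theta^\cA+V_\zeta,\qquad V_\zeta=\rho\sum_{j(Q)\ge1}\eta_Q\zeta_Q\chi_Q,
\]
where $\theta^\cA$ is $\cA$-measurable. Given $\cA$, the $\zeta_Q$ are independent, with densities bounded by $C(1+|\lfloor\xi_Q\rfloor|)^p$.

There is a constant $C_1$, independent of $B$, such that for all values of the shifts and all $Q$,
\begin{equation}\label{eq:shift}
\begin{gathered}
[V_\zeta]_Q\le C_1\eta_Q,\\
\text{changing shifts of levels $\ge i$ changes $V_\zeta$ by at most $C_1\eta_i$ in supremum norm.}
\end{gathered}
\end{equation}
The second claim is a geometric series. For the first, let $j=j(Q)$. A level $l\ge j$ contributes at most $C\eta_l2^{(l-j)a}$. By Taylor's theorem, a level $l<j$ contributes at most $C\eta_l2^{-(j-l)r}$. These terms sum to $C\eta_j$, because $a<\alpha_1\le\alpha_2<r$. We take $B$ so large that $B+2C_1\le2^{\alpha_1}B$.

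\paragraph{Step 2: rough cubes.}
Let $R=C_0\sqrt J$, where $C_0\ge B+2C_1+2\sqrt p$ is large. Call $Q$ \emph{rough} if it has level zero, or strictly contains a cube of the partition of $g$, or satisfies $[\theta^\cA]_Q>R\eta_Q$ or $|\lfloor\xi_Q\rfloor|>R$. Let $\cB$ consist of the rough cubes and their ancestors. This set is $\cA$-measurable.

At most $2n$ cubes are rough for the first two reasons. The third implies $[\theta]_Q>R\eta_Q/2$. For $m$ given cubes of level $j$, consider the seminorm $\eta_j^{-1}(\sum[\theta]_Q^2)^{1/2}$, the sum being over these cubes. By \eqref{eq:local}, its mean is at most $C\sqrt m$, and on $\HH_\lambda$ it is at most $C|\cdot|_\lambda$. By Gaussian concentration it exceeds $R\sqrt m/2$ with probability at most $e^{-cR^2m}$. There are at most $T^{Cm}$ choices of the cubes. So, for large $C_0$, the probability that $m$ cubes of level $j$ are rough for the third reason is at most $e^{-m}$. The fourth reason implies $|\xi_Q|>R/2$, and the same bound holds by independence. Hence, outside an event of probability $CJe^{-m}$,
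\begin{equation}\label{eq:rough}
\#\cB\le CJ^2(n+m).
\end{equation}

Call $Q$ \emph{free} if neither $Q$ nor any cube of the same level that touches $Q$ belongs to $\cB$. At most $3^d\#\cB$ cubes are not free. If $Q$ is free and has level $i<J$, then the cubes of level $i+1$ that meet $\{\chi_Q>0\}$ are free as well. Indeed, the parent of such a cube, or of one of its neighbours, is $Q$ or touches $Q$. There are at most $4^d$ of these cubes, and they include the children of $Q$. So all subcubes of a free cube are free, and there are at most $6^d\#\cB$ maximal free cubes.

\paragraph{Step 3: one free cube.}
Let $Q$ be free, of level $i$, and let $i\le j\le J$. We claim that, with $K=CJ^{3p/2}\ge1$,
\begin{equation}\label{eq:one}
2^{-jD}\,\E\bigl[\#\{q\in\cT:q\subseteq Q,\ j(q)=j\}\bigm|\cA,(\zeta_{Q'})_{Q'\ne Q}\bigr]\le K2^{-iD}.
\end{equation}
We use Warren's theorem \cite{War}, in the form given in \cite[Proposition 5.5]{Alon}: $k\ge d$ real polynomials of degree at most $r$ on $\RR^d$ take at most $(8erk/d)^d$ sign patterns in $\{-,0,+\}^k$.

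On $Q$ the function $g$ is a polynomial and $\chi_Q=1$. Therefore
\[
\eta_i^{-1}f\circ A_Q=P+w+\rho\zeta_Q,
\]
where $P$ is a polynomial map of degree less than $r$ and $\|w\|_{C^a}\le2R$. Both $P$ and $w$ are fixed by the conditioning. Put $\delta=2^{i-j}$, and identify the cubes $q$ with cubes of side $\delta$ in the unit cube, with centres $x_q$. If $q\in\cT$, then $|P(x)+w(x)+\rho\zeta_Q|\le2B\delta^\alpha$ for some $x\in q$. For this $x$,
\begin{equation}\label{eq:hit}
|P(x)|\le CR,\qquad|P(x)+w(x_q)+\rho\zeta_Q|\le CR\delta^a.
\end{equation}

Cover $[-CR,CR]^p$ by a grid of half-open boxes of side $R\delta^a$. Consider the pairs of a cube $q$ and a box that contains $P(x)$ for some $x\in q$. Such a pair is determined by the signs at $x$ of the polynomials $x_l-k\delta$, $0\le k\le1/\delta$, and $P_l(x)-kR\delta^a$, $|k|\le C\delta^{-a}$. As $a\le1$, these are at most $C/\delta$ polynomials. So there are at most $C\delta^{-d}$ pairs. For a given pair, \eqref{eq:hit} confines $\zeta_Q$ to a fixed ball of radius $CR\delta^a/\rho$. The density of $\zeta_Q$ is at most $CR^p$. The conditional expectation in \eqref{eq:one} is thus at most $CR^{2p}\rho^{-p}\delta^{ap-d}\le K\delta^{-D}$, as claimed.

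\paragraph{Step 4: concentration.}
Fix $1\le j\le J$, and let $\cN_j$ be $2^{-jD}$ times the number of free cubes of level $j$ in $\cT$. Condition on $\cA$ and on the shifts of all cubes that are not free or have level above $j$. Write $\E_0$ for this conditional expectation. Applying \eqref{eq:one} to the maximal free cubes gives
\[
\E_0\cN_j\le6^dK\,\#\cB.
\]
Reveal the remaining shifts one at a time, in order of increasing level, and consider the Doob martingale of $\cN_j$.

Suppose that $\zeta_Q$ is revealed next, where $Q$ has level $i\le j$. The increment comes only from the cubes $q$ of level $j$ that meet $\{\chi_Q>0\}$. Whatever the value of $\zeta_Q$, the conditional expectation of their contribution to $\cN_j$ lies in $[0,4^dK2^{-iD}]$. For $i=j$ this holds because there are at most $3^d$ such cubes. For $i<j$ it follows from \eqref{eq:one}, applied to the free cubes of level $i+1$ found in Step~2, whose shifts are still hidden.

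Let $f^Q$ be $f$ with all hidden shifts, including $\zeta_Q$, set to zero. Call $Q$ \emph{active} if one of the cubes $q$ just considered has $\inf_q|f^Q|\le(B+C_1)\eta_i$. This is known before $\zeta_Q$ is revealed. If $Q$ is not active, then by \eqref{eq:shift} none of these $q$ can belong to $\cT$, and the increment is zero. If $Q$ is active, then
\[
\inf_q|f|\le(B+2C_1)\eta_i\le B\eta_{i-1}.
\]
So $\{\chi_Q>0\}$ meets a cube of level $i-1$ in $\cT$, namely the ancestor of $q$. Each cube of $\cT$ arises in this way from at most $C$ cubes $Q$.

The increments therefore lie in intervals of predictable lengths $l_Q$ with $\sum l_Q^2\le C_2K^2\cN$. By Hoeffding's lemma, $\exp\bigl(t(\cN_j-\E_0\cN_j)-t^2\sum l_Q^2/8\bigr)$ has mean at most one. Take $t=4/(C_2K^2J)$. With probability at least $1-e^{-m}$,
\[
\cN_j\le6^dK\,\#\cB+\frac{\cN}{2J}+C_2K^2Jm.
\]
Now $\cN\le3^d\#\cB+\sum_{j=1}^J\cN_j$. Sum over $j$, move $\cN/2$ to the left, and use \eqref{eq:rough}. Outside an event of probability $CJe^{-m}$ we obtain
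\[
\cN\le CKJ^3(n+m)+CK^2J^2m\le CJ^{3p+2}(n+m).
\]
This proves Theorem~\ref{thm:level}.\qed

\section{The existence of misleading designs}

We prove Theorem~\ref{thm:lower}. Here $a=1$, $D=d-p$, $h(\theta)=\|\theta\|_\mu$, and $Y=W$ under the true law $\PP$. We use the notation and the lemmas of Sections~\ref{sec:proof}--\ref{sec:gamma} with $\kappa+1$ in place of $\kappa$, and with $u=\log T$ and $\Psi_\lambda=0$. Thus $\PP(F)\to1$ and $u_T\le CJ$. The exponent $\omega$ keeps its original meaning. A uniform partition in \eqref{eq:gamma} shows that, for any design observed up to a time $t\le T$,
\begin{equation}\label{eq:worst}
\gamma_\lambda\le CJ(1+s^2t)^{d/(2\alpha+d)}.
\end{equation}

Put $S=T^\kappa$ and $\lambda_*=(\alpha_*,S)$. The design will be a function of the past of $Y$. Let $\QQ$ be the law of the same experiment when the drift is $S\vartheta$, with $\vartheta\sim\Pi_{(\alpha_*,1)}$. Let $\hat\vartheta_t$ be the $\QQ$-conditional mean of $\vartheta$ given the data up to time $t$. It is a function of these data, so the design may use it.

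Write $x=(v,y)\in\TT^p\times\TT^D$, and let $\mathbb B$ be the ball $|v|\le1/4$. Let $\|f\|_{C^1}$ be the larger of the supremum of $|f|$ and the supremum of the operator norm of $\nabla f$. Fix a smooth $\psi:\TT^d\to\RR^p$ with $\psi(v,y)=v$ for $v\in\mathbb B$, and call $f$ \emph{regular} if $\|f-\psi\|_{C^1}\le1/4$. In that case $v\mapsto v-f(v,y)$ maps $\mathbb B$ into itself with Lipschitz constant $1/4$. So $f(\cdot,y)$ has a unique zero $z_f(y)$ in $\mathbb B$, and
\begin{equation}\label{eq:trans}
|f(v,y)|\ge\tfrac34|v-z_f(y)|\qquad(v\in\mathbb B).
\end{equation}

\paragraph{Step 1: the design.}
Let $x_1,x_2,\ldots$ visit each point of a countable dense set infinitely often. In a first phase, $X$ stays at each of $x_1,\ldots,x_m$ for a time $S^{-2}$, until $t_1=m/S^2$. The increments of $Y$, multiplied by $S$, are $\vartheta(x_i)$ plus standard normal noise under $\QQ$, and standard normal under $\PP$. These two laws are equivalent and do not depend on $T$.

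As $\alpha_*>1$, the law of $\vartheta$ is a Gaussian measure with full support on the separable Banach space $C^1$. By martingale convergence, $\E_\QQ\|\vartheta-\hat\vartheta_{t_1}\|_{C^1}\to0$ as $m\to\infty$. Fix $m$ so large that this mean is at most $1/16$ and that
\[
E_1=\{\|\hat\vartheta_{t_1}-\psi\|_{C^1}\le1/8\}
\]
has positive $\QQ$-probability. Then $\PP(E_1)=c_0>0$ does not depend on $T$.

In the second phase, $(t_1,T]$ is cut into steps of equal length $\Delta$, on each of which $X_t=(v_t,y_t)$ is constant. The coordinate $y_t$ runs through the grid $\mathbb Y=(2^{-J}\ZZ/\ZZ)^D$ in a whole number of cycles, each of duration at most $S^{-4}T^{-2}$. On the step that starts at time $t$ and has grid point $y$, we set
\[
v=z_{\hat\vartheta_t}(y).
\]
We follow this rule until the first starting time $\sigma$ at which $\hat\vartheta_\sigma$ is not regular, and set $v=0$ afterwards. If there is no such time, $\sigma=T$.

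Under $\QQ$, the difference $\vartheta-\hat\vartheta_{t_1}$ is independent of the first phase. Apply Doob's inequality to the martingale $\hat\vartheta_t-\hat\vartheta_{t_1}$, closed by $\vartheta-\hat\vartheta_{t_1}$. Given a first phase in $E_1$, it yields
\begin{equation}\label{eq:doob}
\QQ(\sigma=T\text{ and $\vartheta$ is regular}\mid\text{first phase})\ge1/2.
\end{equation}

\paragraph{Step 2: the prior $\Pi_{\lambda_*}$ is not rejected.}
Consider a step before $\sigma$. Let $\nu\le CS^2\Delta$ be $\Delta$ times the posterior variance, at the start of the step, of one coordinate of $S\vartheta$ at the sampled point. The posterior mean at that point is zero. So, given the past, the increment of $Y$ is $N(0,\Delta(1+\nu)I)$ under $\QQ$ and $N(0,\Delta I)$ under $\PP$. The increment is sufficient for the step, and the Kullback--Leibler divergence of the step is at most $p\nu^2/4$. The sum over all steps is at most $CS^4T\Delta\to0$.

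By Pinsker's inequality, the two conditional laws of the data up to $\sigma$, given the first phase, are therefore at total variation distance $o(1)$, uniformly. Their likelihood ratio tends to one in $\PP$-probability. The likelihood ratio of the first phase is positive, and its law does not depend on $T$. On $\{\sigma=T\}$ the product of the two ratios is $e^{-\ell_{\lambda_*}/2}$. Hence
\begin{equation}\label{eq:fake}
\PP(\sigma=T,\ \ell_{\lambda_*}>2\log T)\to0.
\end{equation}

\paragraph{Step 3: the design settles early.}
Put $\delta=\eps/(d+2)$. Let $t_2$ be the end of a cycle with $T^\eps\le S^2(t_2-t_1)\le2T^\eps$. On a step before $\sigma$, the $\QQ$-conditional mean of $\Delta S^2|\vartheta(X)|^2$ given the past is $p\nu\le2p\log(1+\nu)$. The number $p\log(1+\nu)$ is the increment of $\gamma_{\lambda_*}$ over the step. So \eqref{eq:worst} gives, for $t=t_2$ and for $t=T$,
\[
\E_\QQ\Bigl[\frac1{t-t_1}\int_{t_1}^{t\wedge\sigma}|\vartheta(X_{t'})|^2dt'\Bigm|\text{first phase}\Bigr]\le CJ(S^2t)^{-\frac{2\alpha_*}{2\alpha_*+d}}\le CJT^{-2\delta}.
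\]
With conditional probability tending to one, both time averages are thus at most $T^{-3\delta/2}$. On the event in \eqref{eq:doob}, inequality \eqref{eq:trans} then bounds the averages of $|v_t-z_\vartheta(y_t)|^2$ over $(t_1,t_2]$ and over $(t_1,T]$ by $2T^{-3\delta/2}$.

For $y\in\mathbb Y$, let $z(y)\in\mathbb B$ be the average of $v_t$ over the times $t\in(t_1,t_2]$ with $y_t=y$. By Jensen's inequality, the average of $|z(y)-z_\vartheta(y)|^2$ over $\mathbb Y$ is also at most $2T^{-3\delta/2}$. For large $T$ it follows that the event
\[
E=\Bigl\{\sigma=T,\ \frac1{T-t_1}\int_{t_1}^T|v_t-z(y_t)|^2dt\le T^{-\delta}\Bigr\}
\]
occurs. This event depends only on the data up to $\sigma$. By \eqref{eq:doob} and Step~2, $\PP(E)\ge c_0/2-o(1)$.

\paragraph{Step 4: smaller scalings are rejected.}
Let $\lambda\in\Lambda^+$ have $T^{\eps-1/2}\le s\le2T^{\kappa-\eps}$. Write $\operatorname{av}$ for the average over $y\in\mathbb Y$, and let $A=A_1\cup A_2$, where
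\[
A_1=\{\theta:\|\theta\|_{C^1}>sT^{\delta/4}\},\qquad A_2=\{\theta:\operatorname{av}|\theta(z(y),y)|^2\le s^2T^{-\delta/4}\}.
\]

We first show that $\Pi_\lambda(A)$ decreases faster than any power of $T$, uniformly in $\lambda$ and $z$. For $A_1$ this is Gaussian concentration. For $A_2$, fix $k$. The functions $e_i(y)=\sqrt2\cos(2\pi iy_1)$, $i=1,\ldots,k$, are orthonormal on $\mathbb Y$ for large $T$. Put $L_i(\theta)=\operatorname{av}\theta_1(z(y),y)e_i(y)$. On $A_2$ we have $\sum L_i^2\le s^2T^{-\delta/4}$. For a unit vector $(c_i)$, the functional $\sum c_iL_i$ takes the value one at the function $(\sum c_ie_i(y),0,\ldots,0)$, whose $\HH_\lambda$-norm is at most $C_k/s$. Its prior variance is therefore at least $s^2/C_k^2$. This bounds the density of $(L_1,\ldots,L_k)$, and gives $\Pi_\lambda(A_2)\le C_k'T^{-k\delta/8}$.

The set $A$ is known at time $t_2$. The likelihood of $\theta$ at that time has second moment at most $\exp(t_2\|\theta\|_\infty^2)$. The martingale property and the Cauchy--Schwarz inequality give
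\[
\E_\PP\int_A\bar\cL\,d\Pi_\lambda\le\bigl(\E_\PP\Pi_\lambda(A)\bigr)^{1/2}\Bigl(\int e^{t_2\|\theta\|_\infty^2}d\Pi_\lambda(\theta)\Bigr)^{1/2}.
\]
Since $s^2t_2\le CT^{-\eps}$, the last integral is bounded, by Gaussian concentration. As $\#\Lambda^+\le T^C$, with probability tending to one
\begin{equation}\label{eq:small}
\int_A\bar\cL\,d\Pi_\lambda<\tfrac12T^{-2}\qquad\text{for all these }\lambda.
\end{equation}

Now suppose that $E\cap F$ occurs and that $\ell_\lambda\le4\log T$ for one of these $\lambda$. By \eqref{eq:basic}, \eqref{eq:worst} and $s^2T\ge T^{2\eps}$, we have $\cR_\lambda\le CJs^2T^{1-4\delta}$. The posterior gives mass at least $1/2$ to the $\theta$ with $\|\theta\|_\mu^2\le2\cR_\lambda$. If such a $\theta$ is not in $A_1$, then by the definition of $E$, for large $T$,
\[
\operatorname{av}|\theta(z(y),y)|^2\le\frac{4\cR_\lambda}{T-t_1}+2s^2T^{\delta/2}T^{-\delta}\le s^2T^{-\delta/4}.
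\]
So $A$ has posterior mass at least $1/2$, and $\int_A\bar\cL\,d\Pi_\lambda\ge\frac12e^{-\ell_\lambda/2}\ge\frac12T^{-2}$. This contradicts \eqref{eq:small}.

Combine this with \eqref{eq:grid} and \eqref{eq:fake}. On a subset of $F$ of probability at least $c_*=c_0/3$, we have $\ell_{\lambda_*}\le2\log T$, while $\ell_\lambda\ge4\log T-C$ for all $\lambda\in\Lambda$ with $s\le T^{\kappa-\eps}$. On this event every MMLE has $\hat s>T^{\kappa-\eps}$ and $\ell_{\hat\lambda}\le CJ$.

\paragraph{Step 5: the selected prior overfits.}
Work on that event, and let $\lambda=(\alpha,s)=\hat\lambda$. Let $j$ be the largest integer with $2^{j(2\alpha+D)}\le s^2T$. For large $T$ we have $1\le j\le J$. Group the cubes of level $j$ into $2^{jD}$ columns according to their projection on $\TT^D$. Each column has $\mu$-mass at least $2^{-jD}T/2$, so it contributes at least $1/2$ to the first sum in \eqref{eq:gamma}. Thus
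\begin{equation}\label{eq:big}
\gamma_\lambda\ge c2^{jD}\ge cT^{(1+2\kappa-2\eps)D/(2\alpha_2+D)}\ge cT^{\omega(\alpha_2)-2\eps}.
\end{equation}
In particular $\gamma_\lambda/J\to\infty$. Since $\hat\theta_\lambda$ attains the minimum in \eqref{eq:ell} and $M$ is linear,
\[
\Gamma:=M(\hat\theta_\lambda)=\|\hat\theta_\lambda\|_\mu^2+|\hat\theta_\lambda|_\lambda^2=\gamma_\lambda-\ell_\lambda\ge\gamma_\lambda/2.
\]

It remains to show that $\|\hat\theta_\lambda\|_\mu^2$ is a sizeable part of $\Gamma$. Let $L=T^{\eps/2}$ and $\lambda'=(\alpha,s\sqrt L)$. Split every cube of $\cP_\lambda$ into $2^{kd}\asymp\sqrt L$ equal cubes, and use this partition in \eqref{eq:gamma} for $\lambda'$. As $\#\cP_\lambda\le CJ\gamma_\lambda$,
\[
\gamma_{\lambda'}\le C\bigl(J\sqrt L+L^{1-\alpha/d}\bigr)J\gamma_\lambda=o(L\gamma_\lambda).
\]
So $\gamma_{\lambda'}+2u_T\le L\Gamma/2$ for large $T$. Apply \eqref{eq:self} for $\lambda'$, with $v=1$ and $g=L\hat\theta_\lambda/2$. This gives
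\[
L\Gamma\le\frac{L^2}4\Bigl(\|\hat\theta_\lambda\|_\mu^2+\frac\Gamma L\Bigr)+\frac{L\Gamma}2,
\]
that is, $\|\hat\theta_\lambda\|_\mu^2\ge\Gamma/L$. By \eqref{eq:big} this is at least $T^{\omega(\alpha_2)-3\eps}$ for large $T$, which proves Theorem~\ref{thm:lower}.\qed

\section{Discussion}\label{sec:disc}

For Mat\'ern priors of smoothness above one, the MMLE withstands every form of feedback, up to logarithms, exactly when the noise has at least the dimension of the state. Diffusions driven in every coordinate lie on the boundary of the safe region. Scalar regression on two or more adaptively chosen covariates lies outside it.

In the unsafe region there is a simple repair. Let $0<\eps\le1$, and let $\tilde\lambda$ maximise $2\log m_\lambda-\eps\gamma_\lambda$ over $\Lambda$, up to an additive error of one. By \eqref{eq:basic}, on $F$ we have $\ell_{\tilde\lambda}+\eps\gamma_{\tilde\lambda}\le3\inf_\Lambda\varphi_\lambda+2u_T+1$ and $\ell_{\tilde\lambda}\ge-2u_T$. Hence, for all $d$, $p$ and $\alpha_1>0$,
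\[
\cR_{\tilde\lambda}\le C\eps^{-1}\Bigl(\inf_{\lambda\in\Lambda}\varphi_\lambda+u+\log T\Bigr).
\]
By \eqref{eq:gauss}, this criterion is proportional to the logarithm of a fractional marginal likelihood with a rescaled prior. The bound is therefore an instance of the known mechanism of \cite{Zhang,BPY}. Theorems~\ref{thm:upper} and~\ref{thm:lower} concern $\eps=0$, the procedure in actual use, where that mechanism gives nothing.

Our results have limits. The loss is the random Hellinger distance, which says nothing about regions that the process does not visit. The power of the logarithm has not been optimised, and in the periodic scalar model without control the rates of \cite{vW} are sharper. When $d>p$ and the smoothness is estimated as well, we only locate the exponent between $\omega(\alpha_2)$ and $\omega(\alpha_1)$. For $\alpha_1\le1$ we have an upper bound but no lower bound, so we do not know whether $\alpha_1>1$ is needed when $d=p$. Finally, the design of Theorem~\ref{thm:lower} is built for the purpose. It would be interesting to know whether an uncontrolled process with $d>p$, such as a kinetic Langevin diffusion, can mislead the marginal likelihood by itself.

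\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24, 2011.
\bibitem{Alon} N. Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}, Elsevier, 1995.
\bibitem{AL} M. Ancona and T. Letendre. Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.
\bibitem{BSW} A. Barron, M. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 1999.
\bibitem{BDFZ} R. Basu, A. Dembo, N. Feldheim and O. Zeitouni. Exponential concentration for zeroes of stationary Gaussian processes. arXiv:1709.06760.
\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 2019.
\bibitem{BS} M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
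\bibitem{Bryan} B. Bryan, J. Schneider, R. Nichol, C. Miller, C. Genovese and L. Wasserman. Active learning for identifying function threshold boundaries. \emph{Adv. Neural Inf. Process. Syst.} 18, 2005.
\bibitem{Bull} A. Bull. Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{Dal} A. Dalalyan. Sharp adaptive estimation of the drift function for ergodic diffusions. \emph{Ann. Statist.} 33, 2005.
\bibitem{DRRS} S. Donnet, V. Rivoirard, J. Rousseau and C. Scricciolo. Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. \emph{Bernoulli} 24, 2018.
\bibitem{GR} M. Giordano and K. Ray. Nonparametric Bayesian inference for reversible multidimensional diffusions. \emph{Ann. Statist.} 50, 2022.
\bibitem{Kyle} A. Kyle. Continuous auctions and insider trading. \emph{Econometrica} 53, 1985.
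\bibitem{LR} T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.} 3, 1982.
\bibitem{MVZ} F. van der Meulen, A. van der Vaart and H. van Zanten. Convergence rates of posterior distributions for Brownian semimartingale models. \emph{Bernoulli} 12, 2006.
\bibitem{Nembe} J. Nemb\'e. Minimum description length estimation for stochastic processes: resolvability on path space. arXiv:2612.45173.
\bibitem{NR} R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48, 2020.
\bibitem{PPRS} O. Papaspiliopoulos, Y. Pokern, G. Roberts and A. Stuart. Nonparametric estimation of diffusions: a differential equations approach. \emph{Biometrika} 99, 2012.
\bibitem{PKL} V. de la Pe\~na, M. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 2004.
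\bibitem{PSZ} Y. Pokern, A. Stuart and H. van Zanten. Posterior consistency via precision operators for Bayesian nonparametric drift estimation in SDEs. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem{RS} J. Rousseau and B. Szab\'o. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.} 45, 2017.
\bibitem{Spok} V. Spokoiny. Adaptive drift estimation for nonparametric diffusion model. \emph{Ann. Statist.} 28, 2000.
\bibitem{SVZ} B. Szab\'o, A. van der Vaart and H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.} 7, 2013.
\bibitem{vW} J. van Waaij. Adaptive posterior contraction rates for empirical Bayesian drift estimation of a diffusion. arXiv:1909.12710.
\bibitem{WZ} J. van Waaij and H. van Zanten. Gaussian process methods for one-dimensional diffusions: optimal rates and adaptation. \emph{Electron. J. Stat.} 10, 2016.
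\bibitem{Wang} H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
\bibitem{War} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\bibitem{Zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}
\end{document}
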